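# Selecting Well-Separated Sewage Manholes Can Take Exponential Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhang, Xi and Song select monitoring sites from $m$ sewage manholes by mixed integer optimization, and obtain consistency from a lower bound on a grouping sensitivity $c_{\min}$. For large networks they suggest faster solvers or screening. We study how far either can go in the worst case, for standard Gaussian errors, fixed lags and polynomially bounded data. Suppose that $nc_{\min}\ge\nu\ge10\log m$, where $n$ is the sample size, and that the Gram matrix has eigenvalues in $[\lambda,\rho\nu]$, with $\nu,\rho\le m$. If $1\le\lambda\le c\log\rho$, then under the randomized Gap Exponential Time Hypothesis (Gap-ETH), producing a list that contains the true labels takes time $\exp(me^{-\Theta(\lambda)})$. Polynomial time suffices if $\lambda\ge C\log(\rho\log m)$, or if $\lambda\ge C\log\rho$ and the Gram matrix has at most $\rho$ nonzero entries per row. In particular, under Gap-ETH the consistency condition admits designs with condition number $O(\log m)$ that require time $e^{\Omega(m)}$. This order of the condition number is the smallest possible, up to a factor $\log\log m$.

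*Key words and phrases:* Computational lower bound, grouping sensitivity, mixed integer optimization, sure screening, transitional model.

## 1. Introduction

A wastewater surveillance program can afford to sample only some of the manholes in a sewer network. Zhang, Zhang, Xi and Song (henceforth ZZXS) give each manhole a binary label and estimate the labels by mixed integer optimization (MIO) in a transitional model for daily cases. Their consistency theorem follows Shen et al. (2013) in asking that $nc_{\min}$ exceed a constant multiple of $\log m$. They report that the solver slows down beyond about 100 manholes, and they propose better algorithms or a sure screening step as remedies.

Binary least squares is NP-hard (Verdú, 1989), but this does not rule out either remedy. Here the response comes from the model, the noise is random, and the true labels are separated from every competitor. For square designs with independent Gaussian entries, polynomial time even reaches the statistical threshold (Papailiopoulos, 2026). The closest lower bounds concern sparse regression. Assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, Zhang, Wainwright and Jordan (2014) proved a computational gap for prediction, and Gao and Aragam (2025) proved one for selection. Those bounds exclude polynomial time, and they show a gap only when the restricted eigenvalue is at most a negative power of the sparsity. Gupte et al. (2024) derive related hardness from lattice problems.

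We prove, under Gap-ETH, an exponential lower bound for full-rank designs that satisfy the condition of ZZXS and have condition number $O(\log m)$. We also locate, up to constants, the point where the hardness ends. With standard Gaussian errors and polynomially bounded data, it is
$$
\lambda_{\min}\asymp\log\rho ,
$$
where $\rho$ bounds the ratio of the largest Gram eigenvalue to the guaranteed level of $nc_{\min}$. This holds for general designs when $\rho$ is at least a fixed positive power of $\log m$, and down to constant $\rho$ for sparse Gram matrices. The threshold involves $c_{\min}$ itself, and it can lie far below the logarithm of the condition number. No prior is placed on the labels.

The obstacle to a lower bound is that a full-rank design reveals a noisy copy of the true labels, which a reduction must imitate without knowing them. We encode a solution so sparsely that pure noise can replace this copy, at a likelihood cost smaller than the cost of solving the original problem. We obtain the separation from an isolation lemma in the spirit of Valiant and Vazirani (1986) and Calabro et al. (2008), strengthened so that violations grow linearly with Hamming distance. Grouping variables into blocks is a standard device; see Pătraşcu and Williams (2010).

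The matching algorithm works on a graph of strong dependence, as in Jin et al. (2014). Its percolation estimate comes from coding theory (Kovalev and Pryadko, 2013; Fawzi et al., 2018), where cluster searches have recently been used to decode general sparse codes (arXiv:2612.37329). We combine these ideas with a continuation argument and an unbiased correction for the weak dependence. Shao and Ma (2020) use a different continuation method for binary detection.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Model Formulation

Fix lags $P\ge1$ and $Q\ge0$, and let $n=T-\max(P,Q)$. Let $G_j(t)$ be the RNA signal at manhole $j$ on day $t\le T$, and let $w_j>0$ be its weight. Writing $b_p=\beta_p/\sum_j\alpha_jw_j$, the one-biomarker model of ZZXS is
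$$
y=X(b)\alpha+Z\gamma+\varepsilon,\qquad X(b)_{tj}=\sum_{p=1}^Pb_pw_jG_j(t-p),\qquad \alpha\in\{0,1\}^m. \tag{2.1}
$$
Row $t$ of $Z$ is $(1,y(t-1),\dots,y(t-Q))$. Stars denote true values, $d$ is Hamming distance, and $\Sigma=X(b^*)^\top X(b^*)$. The grouping sensitivity is
$$
c_{\min}=\min_{\alpha\ne\alpha^*,\,b,\,\gamma}\frac{\|X(b)\alpha-X(b^*)\alpha^*+Z(\gamma-\gamma^*)\|^2}{n\,d(\alpha,\alpha^*)}. \tag{2.2}
$$
ZZXS divide by $T-1$ instead of $n$, which is asymptotically equivalent.

We say that an algorithm *finds the labels* if it outputs a list of binary vectors that contains $\alpha^*$. Lower bounds for this task apply to every estimator. Conversely, if $\alpha^*$ is the unique MIO solution, then comparing residual sums of squares picks it out of any list that contains it.

### 2.2 Estimation via Continuation

Suppose first that $b$ and $\gamma$ are given. Put $X=X(b)$ and $r=y-Z\gamma$, and in this subsection write $\Sigma=X^\top X$. The procedure has inputs $(\nu,\lambda,\rho)$ and two versions:
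$$
\text{general: }\ \tau=\nu/\log^2m,\ \ D=\rho^2\log^4m;\qquad\qquad \text{sparse: }\ \tau=1/m,\ \ D=\rho .
$$
Join distinct manholes $i,j$ if $|\Sigma_{ij}|>\tau$. Connected sets and components refer to this graph. Stop if some degree exceeds $D$ or if $\lambda_{\min}(\Sigma)<\lambda$. Set $k=\lfloor\log m/(2\log D)\rfloor$.

**Step 1 (pilot).** Add an independent $N(0,\lambda^{-1}I-\Sigma^{-1})$ vector to $\Sigma^{-1}X^\top r$. Round each coordinate to the nearer of 0 and 1, and call the result $z$.

**Step 2 (sparse objective).** Write $\Sigma=\Sigma_s+\Sigma_w$, where $\Sigma_s$ keeps the diagonal and the entries on edges. Let $\pi=\Phi(-\sqrt\lambda/2)$ and $\bar z=(z-\pi\mathbf 1)/(1-2\pi)$, which is the correction of Warner (1965). Define
$$
F(\alpha)=\alpha^\top\Sigma_s\alpha-2\alpha^\top(X^\top r-\Sigma_w\bar z),\qquad \Psi_\mu(\alpha)=d(\alpha,z)+\mu F(\alpha).
$$
Let $\bar F$ be one plus the sum of the absolute values of the coefficients of $F$.

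**Step 3 (continuation).** Start from $\alpha=z$. Raise $\mu$ from 0 to $80/\nu$ in $\lceil640\bar F/\nu\rceil$ equal steps. At each value of $\mu$, flip a connected set of at most $k$ labels as long as some such flip lowers $\Psi_\mu$ by more than $1/(2m)$. Output the final $\alpha$.

### 2.3 Implementation

For unknown $(b,\gamma)$, run the procedure with inputs $(0.9\nu,0.9\lambda,2\rho)$ at each point of a polynomial-size grid, specified in Section S2, and list the outputs.

Algorithms may be randomized, and they receive the data to polynomially many digits. We analyze ours in exact arithmetic. All tolerances in the proof are at least inverse polynomial, so polynomial precision suffices.

## 3. Theoretical Guarantees

Fix a constant $a\ge4$.

**Condition 1.** The errors are independent $N(0,1)$. The signals and initial responses are deterministic. The quantities $T$, $|w_jG_j(t)|$, $|b_p^*|$, $|\gamma_q^*|$ and $\mathbb Ey(t)^2$ are at most $m^a$.

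**Condition 2.** $\mathbb P(nc_{\min}\ge\nu)\ge1-m^{-1/2}$, where $\nu\ge10\log m$.

For $\nu\ge40\log m$, the hypothesis of Theorem 1 of ZZXS then holds with probability tending to one, whether its $\sigma$ is read as a standard deviation or as a $\Psi_2$-norm.

For $\lambda\ge1$ and $\rho\ge2$, let $\mathcal C(\nu,\lambda,\rho)$ consist of the instances of (2.1) that satisfy Conditions 1 and 2 and
$$
\lambda I\preceq\Sigma\preceq\rho\nu I .
$$
Let $\mathcal C_{\rm sp}(\nu,\lambda,\rho)$ be the subclass in which each row of $\Sigma$ has at most $\rho$ nonzero entries.

We use two standard hypotheses, both for bounded-error randomized algorithms on 3-CNF formulas with $N$ variables.

- **ETH** (Impagliazzo et al., 2001). For some $\delta_0>0$, satisfiability cannot be decided in time $O(2^{\delta_0N})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its bounded-occurrence form. For some $\delta_0,\eta,D_0>0$, time $O(2^{\delta_0N})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates more than $\eta N$ clauses. Each variable lies in at most $D_0$ clauses.

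**Theorem 1.** *Under the hypothesis named in each part, there are constants $c,C>0$ with the following property. Let $\nu,\lambda,\rho$ be integer sequences indexed by $m$ and computable in time polynomial in $m$. Suppose that $\lambda$ is nondecreasing and that, for large $m$,*
$$
10\log m\le\nu\le m,\qquad \rho\le m,\qquad 1\le\lambda\le c\log\rho .
$$
*Consider an algorithm that, for all large $m$, finds the labels with probability at least $1/2$ on every instance of $\mathcal C_{\rm sp}(\nu,\lambda,\rho)$.*

*(a) Under Gap-ETH, it cannot run in time $\exp(me^{-C\lambda})$.*

*(b) Under ETH, if $\rho\ge\log^3m$, it cannot run in polynomial time.*

*Both parts remain true if $T=O(m)$, the signals are nonnegative integers, and $(b^*,\gamma^*)$ is known.*

The next theorem shows that both the running time in (a) and the range of $\lambda$ have the right form.

**Theorem 2.** *Given $(\nu,\lambda,\rho)$, the labels can be found with probability tending to one, uniformly over the class,*

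*(a) on $\mathcal C(\nu,\lambda,\rho)$ in time $\exp\{O(me^{-\lambda/10})\}$, if $\lambda\le\log m$;*

*(b) on $\mathcal C(\nu,\lambda,\rho)$ in polynomial time, if $\lambda\ge1000\log(\rho\log m)$;*

*(c) on $\mathcal C_{\rm sp}(\nu,\lambda,\rho)$ in polynomial time, if $\lambda\ge1000\log\rho$.*

*(d) There is also a constant $K_0=K_0(a,P,Q)$ with the following property. Under Conditions 1 and 2 with $\nu\ge K_0\log m$, with probability tending to one, $\alpha^*$ can be picked out of any list containing it, in time polynomial in $m$ and the length of the list.*

Part (d) applies to the list of all $2^m$ vectors. For $\nu\ge K_0\log m$, the barrier in Theorem 1 is therefore purely computational.

The two corollaries address the two remedies proposed by ZZXS. Write $\kappa$ for the condition number of $\Sigma$.

**Corollary 1 (faster solvers).** *Let $\nu$ be as in Theorem 1, and consider instances satisfying Conditions 1 and 2. On those with $\kappa\le\nu/(2000\log\log m)$, the labels can be found in polynomial time with probability tending to one. Under Gap-ETH, there are $c',C'>0$ such that no algorithm running in time $e^{c'm}$ finds them with probability at least $1/2$ on all those with $\kappa\le C'\nu$.*

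For comparison, the usual guarantee for rounded least squares requires $\kappa\lesssim\nu/\log m$.

**Corollary 2 (screening).** *In the setting of Theorem 1(a), there is a constant $C''$ such that no algorithm running in time $\exp(me^{-C''\lambda})$ mislabels at most $me^{-C''\lambda}$ manholes with probability at least $1/2$ on every instance. In particular, no such algorithm can leave only $me^{-C''\lambda}$ manholes undecided and label the rest correctly.*

For bounded $\lambda$, any sure screening step of subexponential cost must thus leave a constant fraction of the network to the solver in the worst case.

## 4. Concluding Remarks

A large grouping sensitivity makes the labels statistically recoverable. Under the stated complexity hypotheses, fast recovery over these classes also requires the smallest eigenvalue to be at least of order $\log\rho$.

The lower bounds concern constructed designs, and they do not assert that any particular sewer network is hard. The algorithm uses Gaussian errors of known variance, and its constants are not meant for practice. One range remains open. For dense Gram matrices with $\rho=(\log m)^{o(1)}$, our bounds place the threshold between the orders $\log\rho$ and $\log\log m$.

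## Supplementary Material

### S1. Proof of Theorem 1

A *$D$-system* on $N$ Boolean variables has at most $DN$ constraints. Each constraint involves at most $D$ variables, and each variable lies in at most $D$ constraints. A solution $x^*$ is *$g$-isolated*, where $g\ge1$, if every assignment $x$ violates at least $d(x,x^*)/g$ constraints. We write $|u|$ for Hamming weight.

#### S1.1 Isolating a solution

**Lemma 1.** *For all $D_0,\eta,\delta'>0$ there are constants $D,g$ and a randomized polynomial-time map with the following property. It sends a 3-CNF formula on $N$ variables, each in at most $D_0$ clauses, to a $D$-system on the same variables. If the formula is satisfiable and $N$ is large, then with probability at least $2^{-\delta'N}$ the system has a $g$-isolated solution that violates at most $\eta N$ clauses.*

*Proof.* Put $\delta=\min(\delta'/7,1/8)$. The number of binary vectors of a given length at most $(D_0+2)N$ and of weight at most $uN$ is at most $2^{h(u)N}$, where $h$ is increasing and $h(u)\to0$ as $u\to0$. Decrease $\eta$ so that $\eta\le1$ and $h(\eta)\le\delta$. Choose $\omega>0$ with $h(2\omega)+2\omega/\eta\le\delta$.

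*A pattern of violated clauses.* Let $f(x)$ be the indicator vector of the clauses violated by $x$. Let $v$ maximize $|f^{-1}(v)|\,2^{-|v|/\eta}$, and put $\mathcal X=f^{-1}(v)$. Comparison with the zero pattern gives $|v|\le\eta N$. By maximality, the set $\mathcal Y=\{x:d(f(x),v)\le\omega N\}$ satisfies
$$
|\mathcal Y|\le2^{h(\omega)N+\omega N/\eta}|\mathcal X|\le2^{\delta N}|\mathcal X| .
$$

*Nearby assignments.* Capalbo et al. (2002) construct, in polynomial time, bipartite graphs with $N$ left vertices of constant degree $d_0\ge2$ and at most $\delta N/2$ right vertices. In these graphs every left set $U$ with $|U|\le\theta N$ has at least $3d_0|U|/4$ neighbors, where $\theta=\theta(\delta)>0$.

Split the right vertices into pieces of degree at most $\lceil2d_0/\delta\rceil$. This preserves expansion and adds at most $\delta N/2$ vertices. Each such $U$ then has at least $d_0|U|/2\ge|U|$ neighbors that are joined to it exactly once. Hence the adjacency matrix $H_1$ has at most $\delta N$ rows, has bounded row and column weights, and satisfies, over $\mathbb F_2$,
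$$
|H_1u|\ge|u|\qquad\text{whenever }|u|\le\theta N .
$$

*Distant assignments.* Let $H_2$ have $r=\lceil\log_2|\mathcal X|+4\delta N\rceil\le2N$ independent rows. Each row is a sum over $\mathbb F_2$ of $\ell$ independent uniform coordinate vectors with independent uniform coefficients. Choose the constant $\ell$ so that $(1+e^{-\theta\ell})/2\le2^{-1+\delta/2}$. This quantity bounds the probability that a row annihilates a given $u$ with $|u|>\theta N$. For such $u$,
$$
\mathbb P(|H_2u|\le2\omega N)\le2^{h(2\omega)N}\,2^{-(1-\delta/2)(r-2\omega N)}\le2^{2\delta N-r}. \tag{S1}
$$

Call a row *overloaded* if one of its coordinates is drawn more than $D'$ times in all. Given one draw, the expected number of other draws of the same coordinate is at most $2\ell$. So the expected number of overloaded rows is at most $4\ell^2N/D'$. With $D'=\lceil16\ell^2/\omega\rceil$, there are at most $\omega N$ of them with probability at least $3/4$.

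*The map.* Guess $v$ among the patterns of weight at most $\eta N$, and guess $r\le2N$. Both guesses are right with probability at least $2^{-\delta N}/(2N)$, and we condition on this. Draw $H_2$ and uniform vectors $e_1,e_2$. Output the constraints $f(x)=v$, $H_1x=e_1$ and $H_2x=e_2$, omitting the overloaded rows of $H_2$. They form a $D$-system for a constant $D$.

For $x^*\in\mathcal X$, let $\mathcal E(x^*)$ be the event that

- $H_1x^*=e_1$ and $H_2x^*=e_2$;
- at most $\omega N$ rows are overloaded;
- $|H_2(x+x^*)|>2\omega N$ for every $x\in\mathcal Y$ with $d(x,x^*)>\theta N$.

By (S1), the last requirement fails with probability at most $2^{-\delta N}$. Thus $\mathbb P\{\mathcal E(x^*)\}\ge2^{-r-\delta N-1}$.

On this event, an assignment with $d(x,x^*)\le\theta N$ violates at least $d(x,x^*)$ constraints of $H_1$. Any other assignment violates at least $\omega N$ constraints, which come from $f$ if $x\notin\mathcal Y$ and from $H_2$ if $x\in\mathcal Y$. So $x^*$ is $(1/\omega)$-isolated. In particular it is the only solution, and the events $\mathcal E(x^*)$ are disjoint. Their union has probability at least $|\mathcal X|2^{-r-\delta N-1}\ge2^{-5\delta N-2}$. Including the guesses, the success probability is at least $2^{-7\delta N}$ for large $N$. ∎

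#### S1.2 Encoding a system as a network

**Lemma 2.** *For each $D$ there is a constant $C_D$ with the following property. Let $m$ be large, let $1\le\lambda\le\nu\le m$ with $\nu\ge10\log m$, and let $\rho\le m$. Suppose that an integer $s\ge1$ satisfies*
$$
C_DN2^s\le m,\qquad C_Dg4^s\le\rho. \tag{S2}
$$
*Suppose that an algorithm finds the labels on $\mathcal C_{\rm sp}(\nu,\lambda,\rho)$ with probability at least $1/2$. Given a $D$-system on $N$ variables with a $g$-isolated solution $x^*$, one call to the algorithm and $\mathrm{poly}(m)$ further work produce a list containing $x^*$ with probability at least $\exp\{-C_D\lambda(N/s+1)\}$.*

*Proof.* Here $C$ denotes constants that depend only on $D$.

*Linear equations.* For each constraint $j$ and each local assignment $e$ that satisfies it, introduce a binary variable $u_{j,e}$. Impose
$$
\sum_eu_{j,e}=1,\qquad\quad x_i+\sum_{e:\,e_i=0}u_{j,e}=1\quad\text{for each variable }i\text{ of constraint }j .
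$$
Add padding variables, each with an equation setting it to 1, until the total number of variables is $sJ$, with $J\le CN/s+1$. This gives a system $A\xi=\mathbf 1$. The binary matrix $A$ has bounded row and column weights, so $\|A\|\le C$. Let $\xi^*$ be the solution that extends $x^*$.

If all equations of constraint $j$ hold, then $x$ satisfies $j$ and $u_{j,\cdot}$ is the indicator of its local assignment. Suppose that a binary $\xi$ violates $V$ equations. Then $d(x,x^*)\le gV$, and at most $V+DgV$ of the groups $u_{j,\cdot}$ differ from those of $\xi^*$. Therefore
$$
d(\xi,\xi^*)\le Cg\|A(\xi-\xi^*)\|^2. \tag{S3}
$$

*Sparse encoding.* Cut $\xi$ into $J$ blocks of $s$ bits. Create one *coded manhole* for each block and each word in $\{0,1\}^s$. By (S2), their number $m_1=J2^s$ is at most $m/2$. Let $v^*\in\{0,1\}^{m_1}$ select the words of $\xi^*$, so that $|v^*|=J$.

For a label vector $v$, let $Lv$ be the blockwise sum of the selected words. Let $Ev=(n_1,\dots,n_J)$ count the selected words in each block. Put
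$$
M=\begin{pmatrix}AL\\ sE\end{pmatrix},\qquad\text{so that}\qquad Mv^*=\begin{pmatrix}\mathbf 1\\ s\mathbf 1\end{pmatrix},\qquad\|M\|^2\le Cs^22^s\le C4^s .
$$
Each block shares equations with at most $Cs$ blocks. Hence $M^\top M$ has at most $Cs2^s$ nonzero entries per row.

Given a binary $v$, form $v^\circ$ by replacing each block that has $n_i\ne1$ with the corresponding block of $v^*$. With $B=\sum_i(n_i-1)^2=\|E(v-v^*)\|^2$, we have
$$
d(v,v^\circ)\le3B,\qquad\|L(v-v^\circ)\|^2\le4sB .
$$
The vector $Lv^\circ$ is binary, and $d(v^\circ,v^*)\le2d(Lv^\circ,\xi^*)$. So (S3) gives
$$
d(v,v^*)\le3B+Cg\{\|AL(v-v^*)\|^2+sB\}\le Cg\|M(v-v^*)\|^2. \tag{S4}
$$

*The design.* The remaining $m_2=m-m_1\ge m/2$ manholes are *anchors*, whose role is to fix the common coefficient. Set $\alpha^*=(v^*,\mathbf 1)$ and
$$
W_1=\begin{pmatrix}q_1M\\ q_2I_{m_1}\end{pmatrix},\qquad W=\begin{pmatrix}W_1&0\\0&q_3I_{m_2}\end{pmatrix},\qquad q_2=\lceil\sqrt\lambda\,\rceil .
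$$
By (S4), we can choose an integer $q_1$ with $q_1^2\le Cg\nu$ such that $\|W_1(v-v^*)\|^2\ge6\nu\,d(v,v^*)$ for all binary $v$. Choose an integer $q_3\ge\|W_1\|$ with $6\nu\le q_3^2\le Cg4^s\nu$. By (S2), the eigenvalues of $W^\top W$ lie in $[\lambda,\rho\nu]$, and each of its rows has at most $\rho$ nonzero entries.

We claim that, for every real $b_1$ and every binary $\alpha=(v,v')$,
$$
\|W(b_1\alpha-\alpha^*)\|^2\ge2\nu\,d(\alpha,\alpha^*). \tag{S5}
$$
Let $d_2=d(v',\mathbf 1)$. The anchor rows contribute $q_3^2\{d_2+(m_2-d_2)(b_1-1)^2\}$ to the left side. If $|b_1-1|\ge1$, this is at least $3\nu m$, and (S5) follows. Otherwise it is at least $q_3^2d_2$, and it is also at least $q_3^2m_2(b_1-1)^2\ge\|(b_1-1)W_1v\|^2$. Hence
$$
6\nu\,d(\alpha,\alpha^*)\le\|W_1(v-v^*)\|^2+q_3^2d_2\le3\|W(b_1\alpha-\alpha^*)\|^2,
$$
which proves the claim.

*The time series.* Let $W$ have $R$ rows, so that $m\le R\le Cm$. Put $\ell=\max(P,Q)$. Call the days $t_i=(\ell+1)(i+1)$, $1\le i\le R$, *active*. Set $T=t_R+\ell+2R$, and call the last $2R$ days *quiet*. Let $G_j(t_i-1)=W_{ij}$, and let all other signals vanish. Take $w_j=1$, $b^*=(1,0,\dots,0)$, $\gamma^*=0$ and zero initial responses. Then $\Sigma=W^\top W$. Condition 1 holds because $\|W\|\le m$.

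On active and quiet days, all lagged responses are pure noise. Let $Z_a$ and $Z_q$ be the corresponding submatrices of $Z$. Their Gram matrices have means $RI$ and $2RI$, and each entry has variance $O(R)$. By Chebyshev's inequality, with probability $1-O(1/m)$,
$$
Z_a^\top Z_a\preceq\tfrac32RI\preceq Z_q^\top Z_q .
$$
On this event, with $u=W(b_1\alpha-\alpha^*)$, the numerator of (2.2) is at least
$$
\|u+Z_a\gamma\|^2+\|Z_q\gamma\|^2\ge\|u+Z_a\gamma\|^2+\|Z_a\gamma\|^2\ge\|u\|^2/2 .
$$
By (S5), Condition 2 holds. So the instance belongs to $\mathcal C_{\rm sp}(\nu,\lambda,\rho)$.

*Simulating the response.* The design can be computed without knowing $x^*$. So can the mean of $y$, except on the rows $q_2I_{m_1}$, where it equals $q_2v^*$. Replace this part of the mean by zero and add Gaussian noise. Call the resulting law $\mathbb P'$.

The two means differ by a vector of squared norm $q_2^2J\le4\lambda J$. Let $\mathcal F$ be the event that the algorithm lists $\alpha^*$. By the Cauchy–Schwarz inequality,
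$$
\tfrac14\le\mathbb P(\mathcal F)^2\le\mathbb P'(\mathcal F)\,\mathbb E'\{(d\mathbb P/d\mathbb P')^2\}\le\mathbb P'(\mathcal F)\,e^{4\lambda J}.
$$
Rounded Gaussian data can be sampled in polynomial time with total variation error $2^{-m^3}$, which is negligible here. Run the algorithm on these data, stopping it at its time limit, and decode each listed vector by $L$. ∎

#### S1.3 Completion of the proof

*(a)* Take $\delta_0,\eta,D_0$ from Gap-ETH and put $\delta=\delta_0/4$. Lemma 1 with $\delta'=\delta$ supplies $D$ and $g$. Choose an integer $s_0\ge C_D/(\delta\log2)$ and set $s=s_0\lambda$. Choose an integer $C_1$ such that $C_Dg4^{s_0\lambda}\le2^{C_1\lambda}$ for all $\lambda\ge1$. If $c\le1/(2C_1)$, then $2^{C_1\lambda}\le\sqrt\rho\le\sqrt m$.

Given $N$, let $m$ be the least integer with $m\ge N2^{C_1\lambda_m}$. Then $m\le N^2$, and (S2) holds. Since $m$ is minimal and $\lambda$ is nondecreasing, $m\le(N+1)2^{C_1\lambda_m}$. For a large enough constant $C$, it follows that $\exp(me^{-C\lambda})\le2^{\delta N}$.

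Suppose that the algorithm runs within this time. Apply Lemma 1 and then Lemma 2, and accept if some listed assignment violates at most $\eta N$ clauses. A formula with no such assignment is never accepted. A satisfiable formula is accepted with probability at least $2^{-2\delta N}/\mathrm{poly}(N)$. Independent repetition therefore solves the gap problem in time $2^{3\delta N}\mathrm{poly}(N)$, which contradicts Gap-ETH.

*(b)* Calabro et al. (2008) prove the following: if 3-CNF formulas with at most one solution can be decided in randomized time $2^{\delta N}$ for every $\delta>0$, then so can all 3-CNF formulas. The sparsification lemma (Impagliazzo et al., 2001) writes a formula, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ formulas on the same variables, each with $O_\delta(N)$ clauses. Replacing each variable by a chain of equal copies then bounds the occurrences and preserves the number of solutions. So under ETH there are $\delta_0,D$ such that $D$-systems with at most one solution cannot be decided in time $O(2^{\delta_0N})$. A unique solution is $N$-isolated.

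Define $\delta,s,C_1,c$ as in (a), with $g=1$ in the definition of $C_1$. Given $N$, let $m$ be the least integer with $\rho_m\ge N^2$. Then $\log^3(m-1)<N^2$, so $\log m=o(N)$ and $\lambda=o(N)$. Also $C_DN4^s\le N\sqrt\rho\le\rho\le m$, so (S2) holds with $g=N$.

If the algorithm runs in polynomial time, Lemma 2 finds the solution with probability at least $2^{-\delta N-o(N)}$ in time $2^{o(N)}$. Repetition contradicts ETH. The last assertion of the theorem follows from the construction in Lemma 2. ∎

### S2. Proof of Theorem 2

**Lemma 3.** *Let $r=X\alpha^*+\varepsilon$ with $\varepsilon\sim N(0,I)$, and let $\lambda I\preceq\Sigma=X^\top X\preceq\rho\nu I$. Suppose that $\|X(\alpha-\alpha^*)\|^2\ge\nu\,d(\alpha,\alpha^*)$ for all binary $\alpha$, that $\nu\ge9\log m$, and that $\lambda\ge200\log D$. For the sparse version, suppose also that the graph has maximum degree at most $\rho$. Then the procedure of Section 2.2 returns $\alpha^*$ with probability $1-o(1)$, uniformly.*

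*Proof.* Each row of $\Sigma$ has norm at most $\rho\nu$, so the maximum degree is at most $D$ in the general version too.

The vector rounded in Step 1 is $N(\alpha^*,\lambda^{-1}I)$. Thus the error set $S_0=\{j:z_j\ne\alpha_j^*\}$ contains each $j$ independently with probability $\pi\le e^{-\lambda/8}\le D^{-25}$. Moreover $\mathbb E\bar z=\alpha^*$.

*Three events.* Each of the following has probability $1-o(1)$.

(E1) $2\langle\varepsilon,X(\alpha-\alpha^*)\rangle\le0.95\|X(\alpha-\alpha^*)\|^2$ for every binary $\alpha$.

(E2) $\|\Sigma_w(\bar z-\alpha^*)\|_\infty\le\nu/200$.

(E3) Every connected $U$ with $|U|>k$ has $|U\cap S_0|<|U|/4$.

For (E1), the failure probability is at most $\sum_{u\ge1}m^u\exp(-0.95^2\nu u/8)=o(1)$.

For (E2) in the general version, each coordinate is a sum of independent centered terms bounded by $2\tau$. Their total variance is at most $4\pi\rho^2\nu^2\le4\tau^2$. Bernstein's inequality bounds the failure probability by $2m\exp(-c\log^2m)$ for an absolute constant $c>0$. In the sparse version the norm is always at most $2m\tau=2$.

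For (E3), a connected set of size $u$ is the range of a walk of length $2(u-1)$. So there are at most $mD^{2u}$ such sets, and the failure probability is at most
$$
\sum_{u>k}mD^{2u}2^u\pi^{u/4}\le m\sum_{u>k}D^{-3u}\le2m^{-1/2}.
$$

*The objective.* Assume (E1)–(E3). Identify each $\alpha$ with its error set $S$, and put $e=\alpha-\alpha^*$. Define
$$
f(S)=F(\alpha)-F(\alpha^*)=\|Xe\|^2-2\langle\varepsilon,Xe\rangle-e^\top\Sigma_we+2e^\top\Sigma_w(\bar z-\alpha^*),
$$
$$
\psi_\mu(S)=\Psi_\mu(\alpha)-\Psi_\mu(\alpha^*)=|S|-2|S\cap S_0|+\mu f(S).
$$
Both functions are quadratic, with cross terms only along edges. So the change caused by flipping a set is the sum of the changes caused by flipping its components separately.

Let $\mathcal S$ be the family of sets whose components all have size at most $2k$. If $|S|\le2k\le2\log m$, then $f(S)\ge|S|(\nu/20-\tau|S|-\nu/100)$. Summing over components gives, for large $m$,
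$$
f(S)\ge\nu|S|/40\qquad(S\in\mathcal S). \tag{S6}
$$

Put $\psi_\mu^*=\min_{\mathcal S}\psi_\mu$. Call $S$ *good* if at least half of each of its components lies in $S_0$. By (E3), the components of a good set have size at most $k$. We need three facts.

(i) *If $S\in\mathcal S$ and $\psi_\mu(S)<\psi_\mu^*+1$, then $S$ is good.* For a component $U$ of $S$, we have $\psi_\mu(U)=\psi_\mu(S)-\psi_\mu(S\setminus U)<1$. By (S6), the integer $|U|-2|U\cap S_0|$ is less than 1, so it is at most 0.

(ii) *If $S$ is good and $U$ is connected with $|U|\le k$, then $S\triangle U\in\mathcal S$.* Let $V$ be the component of $S\cup U$ that contains $U$. The set $V\cap S$ is a union of components of $S$, so $|V\cap S_0|\ge(|V|-k)/2$. If $|V|>2k$, this contradicts (E3). The other components of $S\cup U$ are components of $S$.

(iii) *If $S$ is good and Step 3 allows no flip, then $\psi_\mu(S)\le\psi_\mu^*+1/2$.* Let $S'$ attain $\psi_\mu^*$. It is good by (i). Each component $V$ of $S\cup S'$ satisfies
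$$
|V\cap S_0|\ge\tfrac12\max(|V\cap S|,|V\cap S'|)\ge|V|/4,
$$
so $|V|\le k$. The components of $S\triangle S'$ therefore have size at most $k$. There are at most $m$ of them, and flipping any one lowers $\psi_\mu$ by at most $1/(2m)$.

*Induction along the path.* At $\mu=0$ the state is $S_0$, which is good and minimizes $\psi_0$. Suppose that a stage ends at $S\in\mathcal S$ with $\psi_\mu(S)-\psi_\mu^*\le1/2$. The next increment of $\mu$ is at most $1/(8\bar F)$, so it raises this gap to at most $3/4$. By (i) and (ii), every later flip in that stage keeps the state good, with gap at most $3/4$. By (iii), the stage ends with gap at most $1/2$.

At $\mu=80/\nu$, (S6) gives $\psi_\mu(S)\ge|S|$ on $\mathcal S$, while $\psi_\mu^*\le\psi_\mu(\emptyset)=0$. So the final error set is empty. ∎

*The grid.* Take a grid in $[-m^a,m^a]^{P+Q+1}$ with mesh $m^{-a'}$. By Condition 1, we can choose $a'=a'(a,P,Q)$ so that the grid point $(b',\gamma')$ nearest to the truth satisfies
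$$
\|X(b')^\top X(b')-\Sigma\|\le\frac1m,\qquad\mathbb E\big\|\{X(b')-X(b^*)\}\alpha^*+Z(\gamma'-\gamma^*)\big\|^2\le\frac1m. \tag{S7}
$$
The expectation in (S7) is twice the Kullback–Leibler divergence between the laws of $y$ under $(\alpha^*,b^*,\gamma^*)$ and $(\alpha^*,b',\gamma')$. By Pinsker's inequality, we may analyze the run at $(b',\gamma')$ under the second law, at a cost of $o(1)$ in probability. Under that law, $y-Z\gamma'$ is exactly $X(b')\alpha^*$ plus standard Gaussian noise.

Taking $(b,\gamma)=(b^*,\gamma^*)$ in (2.2), Condition 2 gives the deterministic bound $\|X(b^*)(\alpha-\alpha^*)\|^2\ge\nu\,d(\alpha,\alpha^*)$. Since $\lambda\ge1$, (S7) places $X(b')^\top X(b')$ between $(1-1/m)\Sigma$ and $(1+1/m)\Sigma$. In the sparse version, (S7) also shows that zero entries of $\Sigma$ create no edges.

*Parts (b) and (c).* The hypotheses of Lemma 3 now hold with inputs $(0.9\nu,0.9\lambda,2\rho)$, so the list contains $\alpha^*$ with probability $1-o(1)$.

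To bound the time, stop if $\max_t|y(t)|>m^{a+1}$, which has probability at most $m^{-2}$. Otherwise $\bar F$ is polynomially bounded at every grid point, and hence so are the numbers of stages and flips. There are at most $kmD^{2k}\le km^2$ candidate flips, and they can be enumerated through walks.

*Part (a).* At each grid point, perform Step 1 only, with input $0.9\lambda$. List all vectors within distance $2me^{-\lambda/9}$ of $z$. At $(b',\gamma')$, the number of pilot errors is binomial with mean at most $me^{-\lambda/9}$. This bound is at least $m^{8/9}$, so Chebyshev's inequality shows that $\alpha^*$ is listed with probability $1-o(1)$. The logarithm of the size of each ball is $O\{m(1+\lambda)e^{-\lambda/9}\}=O(me^{-\lambda/10})$.

*Part (d).* Among all pairs of a listed vector and a grid point, choose the one with the smallest residual sum of squares. For a fixed pair, let $\Delta$ be its conditional mean vector minus the true one. Its residual sum of squares is $\|\varepsilon\|^2+\|\Delta\|^2-2\langle\varepsilon,\Delta\rangle$. Each $\Delta(t)$ is determined by the past, so
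$$
\mathbb E\langle\varepsilon,\Delta\rangle^2=\mathbb E\|\Delta\|^2,\qquad\mathbb E\exp\{\langle\varepsilon,\Delta\rangle/2-\|\Delta\|^2/8\}=1 .
$$
By the first identity and (S7), the residual sum of squares at $(\alpha^*,b',\gamma')$ is at most $\|\varepsilon\|^2+1$ with probability $1-o(1)$.

Now fix a pair with $d(\alpha,\alpha^*)=u\ge1$. On the event $nc_{\min}\ge\nu$ we have $\|\Delta\|^2\ge\nu u$. By the second identity, the probability that this event holds and the pair has residual sum of squares at most $\|\varepsilon\|^2+1$ is at most $e^{1/4-\nu u/8}$. There are at most $m^u$ such label vectors and polynomially many grid points. The union bound tends to zero when $K_0$ is large enough. ∎

### S3. Proofs of the Corollaries

*Corollary 1.* For the lower bound, take $\lambda=1$ and $\rho=\lceil e^{1/c}\rceil$ in Theorem 1(a).

For the upper bound, Condition 2 gives $\lambda_{\max}(\Sigma)\ge\nu$. So some power of two $\rho\ge2$ satisfies $\rho\nu/2\le\lambda_{\max}(\Sigma)\le\rho\nu$. Then
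$$
\lambda_{\min}(\Sigma)\ge\frac{\rho\nu}{2\kappa}\ge1000\rho\log\log m\ge1000\log(\rho\log m).
$$
Condition 1 leaves $O(\log m)$ possible values of $\rho$. Apply Theorem 2(b) to each, with $\lambda=1000\log(\rho\log m)$, and merge the lists. ∎

*Corollary 2.* We may take $c\le1/(2C)$ in Theorem 1, so that $me^{-C\lambda}\ge\sqrt m$. List all vectors within distance $me^{-C''\lambda}$ of the algorithm's output. There are at most $\exp\{m(1+C''\lambda)e^{-C''\lambda}\}$ of them, which is at most $\exp(me^{-C\lambda}/2)$ for large $C''$. The total time is at most $\exp(me^{-C\lambda})$, which contradicts Theorem 1(a). For a screening rule, first give the undecided manholes arbitrary labels. ∎

## References

Calabro, C., R. Impagliazzo, V. Kabanets and R. Paturi (2008). The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *Journal of Computer and System Sciences 74*, 386–393.

Capalbo, M., O. Reingold, S. Vadhan and A. Wigderson (2002). Randomness conductors and constant-degree lossless expanders. *Proceedings of STOC*.

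Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Fawzi, O., A. Grospellier and A. Leverrier (2018). Efficient decoding of random errors for quantum expander codes. *Proceedings of STOC*.

Gao, M. and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gupte, A., N. Vafa and V. Vaikuntanathan (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

Impagliazzo, R., R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences 63*, 512–530.

Jin, J., C.-H. Zhang and Q. Zhang (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research 15*, 2723–2772.

Kovalev, A. A. and L. P. Pryadko (2013). Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Physical Review A 87*, 020304.

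Manurangsi, P. and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *Proceedings of ICALP*.

Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time (2026). arXiv:2612.37329.

Papailiopoulos, D. (2026). Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

Pătraşcu, M. and R. Williams (2010). On the possibility of faster SAT algorithms. *Proceedings of SODA*.

Shao, M. and W.-K. Ma (2020). Binary MIMO detection via homotopy optimization and its deep adaptation. arXiv:2004.12587.

Shen, X., W. Pan, Y. Zhu and H. Zhou (2013). On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics 65*, 807–832.

Valiant, L. G. and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science 47*, 85–93.

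Verdú, S. (1989). Computational complexity of optimum multiuser detection. *Algorithmica 4*, 303–312.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association 60*, 63–69.

Zhang, L., Y. Zhang, C. Xi and P. X.-K. Song. Optimally monitoring a network of sewage manholes in infectious disease surveillance. *Statistica Sinica*, doi:10.5705/ss.202022.0413.

Zhang, Y., M. J. Wainwright and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proceedings of COLT*.
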